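\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,tikz,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Herdability of Directed Out-Branchings:\\ One Extra Edge Is Easy, Two Are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far the known characterization of herdable sets in a single-input, directed out-branching can be extended when edges are added. With one extra edge the herdable sets still have a complete graphical description. One can then decide in linear time whether the system is herdable for all weights of the given signs, decide whether it is herdable for some such weights, and find a largest set that is herdable for all of them. With two extra edges these problems are coNP-complete, NP-complete and NP-hard respectively, even on acyclic, structurally balanced graphs. The reason is that two directed paths joined by two edges can simulate any homogeneous system of strict linear inequalities in positive unknowns whose coefficients are integer affine functions of one positive parameter. The construction also gives systems with $n$ states that lose herdability on $2^{\Omega(n)}$ separate intervals as one weight is varied. No single-input system has more than $2^{O(n)}$ such intervals.
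\end{abstract}

\section{Introduction}\label{sec:intro}

Herdability, introduced by Ruf, Egerstedt and Shamma \cite{ruf18}, relaxes controllability by asking only that the states of a linear system be driven above a threshold. In the social and biological networks that motivate the notion, the sign of an interaction is often known when its strength is not. It is therefore natural to ask how much about herdability can be read from the signed graph.

As an example, consider a message that passes from one source down a chain of command, in which each member reacts with or against a single superior. The graph is an out-branching, and for such graphs \cite[Theorem 6 and Corollary 2]{ruf18} gives a complete answer. At each distance from the input one may herd either the nodes reached by a positive walk or those reached by a negative walk, whatever the weights are. Most hierarchies, however, contain some shortcuts or feedback. This paper determines how many edges can be added to a single-input out-branching before every efficient description is lost. Unless $\mathrm{P}=\mathrm{NP}$, the answer is exactly one.

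With one extra edge, which may be a self-loop or may close a cycle, all herdable sets are described by Theorem~\ref{th:one}, and the associated problems take linear time. With two extra edges, herdability for all weights is coNP-complete to decide, herdability for some weights is NP-complete, and finding a largest herdable set is NP-hard (Theorems~\ref{th:hard} and~\ref{th:max}). The first two statements hold even when the graph is one fixed finite graph with two directed paths attached, so that an instance is little more than two strings of signs. In all of the hard instances, the walks from the input to any given node have the same sign. The difficulty is thus unrelated to the cancellation of walk weights discussed in \cite{ruf18}.

Earlier work relating herdability to graph structure follows two main approaches. The first treats special topologies. Besides the out-branchings and positive systems of \cite{ruf18}, it includes leader selection and sufficient conditions for structurally balanced graphs \cite{meng,dpv}, and an exact condition for single-leader undirected trees of depth at most two \cite{dpv}.

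The second approach treats general graphs and quantifies over the weights. Sufficient conditions for herdability under all weights are given in \cite{ruf18,ruf19}. It is noted in \cite{ruf19} that certain tests from sign solvability run into the NP-completeness result of \cite{klm}. That result concerns sign patterns with independent entries and does not give a lower bound for the graphs studied here. Herdability under some weights is studied in \cite{pt}, where a condition based on layered subgraphs is proposed and an example shows that one extra edge can already make the weights matter. We know of no earlier hardness result for herdability on graphs within a bounded number of edges of an out-branching.

Two ingredients of the proof adapt known ideas. Replacing a crossing of two wires by a sum and two differences is a standard device in planar reductions, see for example \cite{dkmr}. Linear programs with one parameter or one product term are known to be complex \cite{murty,matsui}, and Lemma~\ref{lem:sat} is a version of this fact that uses the relation between squaring and an iterated tent map, as in \cite{yarotsky}. The main new step is Theorem~\ref{th:univ}, which embeds such programs in the controllability matrix of a graph with two extra edges.

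Section~\ref{sec:pre} recalls the description of herdability by walks, and Section~\ref{sec:one} treats one extra edge. Section~\ref{sec:two} shows that two extra edges are universal, from which Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:conc} concludes.

\subsection*{Notation:}
Inequalities between vectors hold element-wise, so $\mathbf{z}>0$ means that every element is positive. The vector of ones is $\mathbf{1}$. Signs are written $\pm1$ or $\pm$. The graph of a system has \emph{nodes} and \emph{edges}, while auxiliary graphs have \emph{vertices} and \emph{arcs}. All implied constants are absolute.

\section{Characterizing Herdability via Walks}\label{sec:pre}

Throughout, the system
\begin{equation}\label{eq:sys}
\dot{\mathbf{x}}=A\mathbf{x}+Bu,\qquad A\in\mathbb{R}^{n\times n},\ B\in\mathbb{R}^{n},
\end{equation}
has a single input. Its graph has an input node $u$ and a set $\mathcal{V}_x$ of $n$ state nodes. There is an edge $(v,v')$ of weight $A_{v',v}$ and an edge $(u,v)$ of weight $B_v$ whenever these entries are non-zero. Self-loops count as edges. The weight of a walk is the product of the weights of its edges.

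\begin{definition}
A set $\mathcal{X}\subseteq\mathcal{V}_x$ is herdable if, for every initial state and every threshold $h\geq0$, some input makes $\mathbf{x}_v\geq h$ for all $v\in\mathcal{X}$ at a common finite time. The system is completely herdable if $\mathcal{V}_x$ is herdable.
\end{definition}

\begin{definition}
A realization of a signed graph is a choice of non-zero weights with the given signs. A set is sign herdable if it is herdable in every realization, and structurally sign herdable if it is herdable in at least one. The same terms are applied to the graph when the set is $\mathcal{V}_x$.
\end{definition}

A graph is input connectable if every state node is reachable from $u$. This is necessary for complete herdability \cite[Theorem 3]{ruf18}. Such a graph has at least $n$ edges, with equality exactly for out-branchings rooted at $u$.

\begin{definition}
An input connectable graph with $n+c$ edges is said to have $c$ extra edges.
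\end{definition}

Let $\rho_{v,d}=(A^{d-1}B)_v$, which is the total weight of the walks of length $d$ from $u$ to $v$. Let $\mathcal{C}=[B,AB,\dots,A^{n-1}B]$. By \cite[Theorem 1]{ruf18}, a set is herdable if and only if some vector in $\mathrm{range}(\mathcal{C})$ is positive on it. With the Cayley--Hamilton theorem this reads as follows.

\begin{lemma}\label{lem:walk}
A set $\mathcal{X}$ is herdable if and only if there is a finitely supported real sequence $\alpha=(\alpha_d)_{d\geq1}$ such that
\[
x_v(\alpha):=\sum_{d\geq1}\rho_{v,d}\,\alpha_d>0\qquad\text{for all }v\in\mathcal{X}.
\]
\end{lemma}

Gordan's theorem \cite{schrijver} states that $M\mathbf{z}>0$ has no solution if and only if $M^{T}\mathbf{y}=0$ has a non-zero solution $\mathbf{y}\geq0$. Applying it to $M$ stacked on the identity gives the next lemma.

\begin{lemma}\label{lem:alt}
The system $M\mathbf{z}>0$, $\mathbf{z}>0$ has no solution if and only if $M^{T}\mathbf{y}\leq0$ has a non-zero solution $\mathbf{y}\geq0$.
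\end{lemma}

\section{Out-Branchings With One Extra Edge}\label{sec:one}

This section extends the out-branching theorem to graphs with one extra edge. Fix a breadth-first out-branching $\mathcal{T}$ rooted at $u$, and let $(p,q)$ be the remaining edge, with weight $w_0$. Let $\ell(v)$ and $w(v)$ be the length and weight of the path from $u$ to $v$ in $\mathcal{T}$, with $\ell(u)=0$ and $w(u)=1$. Put
\[
\kappa=\ell(p)+1-\ell(q)\in\{0,\dots,n\},\qquad \gamma=\frac{w(p)\,w_0}{w(q)}.
\]
Let $\mathcal{D}$ consist of $q$ and its descendants in $\mathcal{T}$, and define
\[
(\mathcal{V}_1,\mathcal{V}_2,g)=\begin{cases}(\mathcal{V}_x\setminus\mathcal{D},\ \mathcal{D},\ \gamma)&\text{if }p\notin\mathcal{D},\\ (\mathcal{D},\ \mathcal{V}_x\setminus\mathcal{D},\ -\gamma)&\text{if }p\in\mathcal{D}.\end{cases}
\]

\begin{lemma}\label{lem:twoclass}
The vectors $x(\alpha)$ are exactly the vectors
\begin{equation}\label{eq:twoclass}
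x_v=\begin{cases}w(v)\,\xi_{\ell(v)}&v\in\mathcal{V}_1,\\ w(v)\,(\xi_{\ell(v)}+g\,\xi_{\ell(v)+\kappa})&v\in\mathcal{V}_2,\end{cases}
\end{equation}
where $\xi$ ranges over finitely supported sequences.
\end{lemma}
\begin{proof}
A node outside $\mathcal{D}$ is reached only by its path in $\mathcal{T}$. A walk to $v\in\mathcal{D}$ is determined by the number $j$ of times that it uses $(p,q)$, and it has length $\ell(v)+j\kappa$ and weight $\gamma^jw(v)$. If $p\notin\mathcal{D}$, then $j\in\{0,1\}$, and \eqref{eq:twoclass} holds with $\xi=\alpha$. If $p\in\mathcal{D}$, then $\kappa\geq1$ and every $j\geq0$ occurs. In that case put $\xi_d=\sum_{j\geq0}\gamma^j\alpha_{d+j\kappa}$. This is a bijection on finitely supported sequences, with inverse $\alpha_d=\xi_d-\gamma\xi_{d+\kappa}$, and \eqref{eq:twoclass} follows.
\end{proof}

When $\kappa\geq1$, define a directed multigraph $H$ on $\{0,1,\dots,2n\}$ with one arc for each state node $v$. The arc joins $\ell(v)$ to $0$ if $v\in\mathcal{V}_1$, and joins $\ell(v)$ to $\ell(v)+\kappa$ if $v\in\mathcal{V}_2$. It points away from $\ell(v)$ if
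\[
\hat\sigma(v):=\sgn(w(v))\,\sgn(-g)^{\lfloor\ell(v)/\kappa\rfloor}
\]
is positive, and towards $\ell(v)$ otherwise. Note that $H$ depends only on the signed graph.

\begin{theorem}\label{th:one}
Consider any realization of a graph with one extra edge, and let $\mathcal{X}\subseteq\mathcal{V}_x$.
\begin{enumerate}
\item If $\kappa\geq1$, then $\mathcal{X}$ is herdable if and only if its arcs contain no directed cycle of $H$.
\item If $\kappa=0$, let $\tilde w=w$ on $\mathcal{V}_1$ and $\tilde w=(1+g)w$ on $\mathcal{V}_2$. Then $\mathcal{X}$ is herdable if and only if, for each $d$, the numbers $\tilde w(v)$ with $v\in\mathcal{X}$ and $\ell(v)=d$ are all positive or all negative.
\end{enumerate}
\end{theorem}
\begin{proof}
The second statement is immediate from \eqref{eq:twoclass}. For the first, put $\eta_0=0$ and $\eta_d=(-g)^{\lfloor d/\kappa\rfloor}\xi_d$ for $d\geq1$. Then $x_v$ is a positive multiple of $\hat\sigma(v)(\eta_{\ell(v)}-\eta_0)$ for $v\in\mathcal{V}_1$, and of $\hat\sigma(v)(\eta_{\ell(v)}-\eta_{\ell(v)+\kappa})$ for $v\in\mathcal{V}_2$. Hence $x_v>0$ exactly when $\eta$ decreases along the arc of $v$. A function that decreases along every arc of a set exists if and only if the set is acyclic, and it can be shifted to make $\eta_0=0$.
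\end{proof}

\begin{corollary}\label{cor:one}
For graphs with one extra edge, $O(n)$ steps suffice to decide whether a set is sign herdable, to decide whether it is structurally sign herdable, and to find a largest sign herdable set. If the magnitude of one weight is varied with the others fixed, then the magnitudes at which complete herdability fails form at most two intervals.
\end{corollary}
\begin{proof}
Let $\kappa\geq1$. The weights are then irrelevant, and both decisions are tests for a cycle. To find a largest set, we maximize the number of arcs along which $\eta$ decreases, and may assume that $\eta$ is injective. Fix the signs of $\eta_1,\dots,\eta_{2n}$. They decide all arcs at $0$, and all arcs between $d$ and $d+\kappa$ when $\eta_d$ and $\eta_{d+\kappa}$ have opposite signs. For each remaining pair, either order can be chosen independently by setting $|\eta_{d+\kappa}|$ to twice or half of $|\eta_d|$. The best count is thus a sum of terms, each depending on the sign at $d$ or on the signs at $d$ and $d+\kappa$. Dynamic programming along the residue classes modulo $\kappa$ maximizes it in $O(n)$ steps.

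Let $\kappa=0$. Only $\sgn(1+g)$ matters. It is always positive if $g>0$, and it takes all three values as $w_0$ varies if $g<0$. This settles both decisions. A largest sign herdable set is found by discarding $\mathcal{V}_2$ if $g<0$ and keeping the more frequent sign of $w$ at each depth. Finally, $g$ is constant or strictly monotone in any one magnitude, so herdability is constant on each of at most three consecutive intervals.
\end{proof}

\section{A Universal Class of Systems With Two Extra Edges}\label{sec:two}

In contrast to Section~\ref{sec:one}, two extra edges are enough to express arbitrary linear inequalities. The following graphs are used.

\begin{definition}
Let $k\geq2$ and $L\geq1$. A fork of span $k$ consists of the paths
\[
u\to a_1\to\dots\to a_{L+k},\qquad u\to b_1\to\dots\to b_L,
\]
and the edges $(a_1,b_1)$ and $(a_k,b_1)$. The nodes $u$, $a_j$ and $b_j$ carry signs $+1$, $\sigma_j$ and $\tau_j$, and the sign of an edge is the product of the signs of its endpoints.
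\end{definition}

A fork is acyclic and has two extra edges. It is structurally balanced, meaning that its negative edges are exactly those between two classes of nodes. In particular, every walk from $u$ to a node has the sign of that node, so all realizations give $\mathcal{C}$ the same sign pattern.

The node $b_1$ is reached by three walks, of lengths $1$, $2$ and $k+1$. Let $\mu>0$ and $\nu>0$ be the weights of the second and third, divided by the weight of the first. The node $a_j$ is reached by one walk, of length $j$. Hence
\begin{align}
x_{a_j}(\alpha)>0&\iff\sigma_j\alpha_j>0,\label{eq:a}\\
x_{b_j}(\alpha)>0&\iff\tau_j(\alpha_j+\mu\alpha_{j+1}+\nu\alpha_{j+k})>0.\label{eq:b}
\end{align}
The \emph{parameter} of the realization is $t=\nu/\mu^k$. If all other weights are $\pm1$, then $t$ is the magnitude of the weight of $(a_k,b_1)$. Every $t>0$ therefore occurs.

\begin{figure}[h]
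\centering
\begin{tikzpicture}[->,>=stealth,v/.style={circle,draw,inner sep=1pt,minimum size=6mm},font=\small]
\node[v] (u) at (0,0) {$u$};
\node[v] (a1) at (1.5,0) {$a_1$};
\node[v] (a2) at (3,0) {$a_2$};
\node[v] (a3) at (4.5,0) {$a_3$};
\node[v] (a4) at (6,0) {$a_4$};
\node[v] (b1) at (1.5,-1.4) {$b_1$};
\node[v] (b2) at (3,-1.4) {$b_2$};
\path (u) edge node[above]{$+$} (a1) (a1) edge node[above]{$-$} (a2)
(a2) edge node[above]{$-$} (a3) (a3) edge node[above]{$-$} (a4)
(u) edge node[left]{$-$} (b1) (a1) edge node[left]{$-$} (b1)
(a2) edge node[right]{$+$} (b1) (b1) edge node[below]{$-$} (b2);
\end{tikzpicture}
\caption{A fork of span $2$ that is completely herdable exactly when $t<1$.}
\label{fig:fork}
\end{figure}

As an example, the fork in Fig.~\ref{fig:fork} has $\sigma=(+,-,+,-)$ and $\tau=(-,+)$. It is completely herdable if and only if there are positive numbers $z_j=|\alpha_j|$ with $z_1+\nu z_3<\mu z_2$ and $z_2+\nu z_4<\mu z_3$. This holds exactly when $\nu<\mu^2$.

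To state the general result, let $M(t)=M_0+tM_1$ be a \emph{pencil}, by which we mean that $M_0$ and $M_1$ are integer matrices and no row or column of $M(t)$ is identically zero. An entry $m_0+tm_1$ is regarded as a sum of $|m_0|+|m_1|$ \emph{terms}, each equal to $\pm1$ or $\pm t$. Suppose that all terms of the pencil are listed in some order. A row or column is \emph{active} from its first term to its last. The \emph{width} of the list is the largest number of rows and columns that are active at one position.

\begin{theorem}\label{th:univ}
There is an absolute constant $c_0$ with the following property. Given a pencil with $N$ terms and a list of width at most $W$, one can construct, in time polynomial in $N$ and $W$, a fork of span $k=c_0W$ with $n=O(NW)$, together with distinct nodes $b_{j_i}\neq b_1$, one for each row $i$. For every realization, with parameter $t$, and every set $R$ of rows, the set $\mathcal{V}_x\setminus\{b_{j_i}:i\in R\}$ is herdable if and only if
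\begin{equation}\label{eq:lp}
\exists\,\mathbf{z}>0:\quad (M(t)\mathbf{z})_i>0\ \text{ for all } i\notin R.
\end{equation}
Moreover, $\sigma_1=\sigma_2=\sigma_{k+1}=\tau_1=+1$.
\end{theorem}

The idea is to wind the indices $j$ around a cylinder of circumference $k$. The triples $\{j,j+1,j+k\}$ in \eqref{eq:b} then become triangles of a triangular lattice, and the weights can be scaled away except for a factor $t$ that is gained on each trip around the cylinder. The signs are used to draw the inequalities \eqref{eq:lp} on this lattice. It is convenient to work with the unrolled cylinder.

\begin{definition}
A network is a directed multigraph in which each vertex is a copy vertex or a sum vertex, together with an automorphism, the shift, that generates a free action of $\mathbb{Z}$ with finitely many orbits. A $t$-labeling gives each end of each arc a positive number, which is multiplied by $t$ under the shift, such that:
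\begin{itemize}
\item[(N1)] the label at the tail of an arc exceeds the label at its head;
\item[(N2)] all ends at a copy vertex have the same label, called the value of the vertex;
\item[(N3)] at a sum vertex, the total label of the incoming ends exceeds that of the outgoing ends.
\end{itemize}
\end{definition}

Each row of the pencil will mark one orbit of sum vertices. A network \emph{represents} the pencil if, for all $t>0$ and all $R$, statement \eqref{eq:lp} is equivalent to the existence of a $t$-labeling in which (N3) is waived at the vertices marked by $R$. Every modification below is made at all shifts simultaneously. New labels are chosen at one location and extended by the powers of $t$.

\begin{lemma}\label{lem:net}
The pencil is represented by a network whose sum vertices have degree three and whose copy vertices have degree one, two or three. The vertices lie in layers indexed by $h\in\mathbb{Z}$, the shift increases $h$ by one, and arcs join equal or consecutive layers. There are $O(N)$ orbits of vertices. They can be ordered so that every arc joins two different orbits and each gap in the order is spanned by $O(W)$ orbits of arcs.
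\end{lemma}
\begin{proof}
In layer $h$, take a copy vertex $Z_l^h$ for each column $l$ and a marked sum vertex $C_i^h$ for each row $i$. For a term $\pm t^e$ in entry $(i,l)$, where $e\in\{0,1\}$, join $C_i^h$ and $Z_l^{h+e}$ by an arc that points to $C_i^h$ if the sign is positive and away from it otherwise. In a labeling, $Z_l^h$ has value $t^h\mathbf{z}_l$ for some $\mathbf{z}>0$, and (N1) and (N3) imply $(M(t)\mathbf{z})_i>0$. Conversely, given $\mathbf{z}$ as in \eqref{eq:lp}, choose the label of each end at $C_i^h$ close to the label of the opposite end. So this network represents the pencil.

To lower the degrees, let $F$ be a non-empty set of ends at a vertex $v$, all incoming or all outgoing. \emph{Splitting off} $F$ moves these ends to a new unmarked vertex $v'$ of the same kind, and adds the arc $v'\to v$ if they are incoming or $v\to v'$ if they are outgoing. This preserves representation.

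Indeed, if $v$ is a sum vertex, then the conditions at $v'$, on the new arc and at $v$ imply the old condition at $v$. Conversely, both labels of the new arc can be taken close to the total label of $F$, below it in the incoming case and above it in the outgoing case. If $v$ is a copy vertex, then giving $F$ the value of $v$ turns a new labeling into an old one. Conversely, $v'$ can be given a value slightly above that of $v$ in the incoming case, and slightly below it in the outgoing case.

Now go through the incoming ends of each original vertex in the order of the list. Split off the first end, and then repeatedly split off the next end together with the end just created. Do the same for the outgoing ends. This gives at most two chains of vertices of degree at most three, and leaves the original vertex with degree at most two. Raise the degree of each sum vertex to three by adding outgoing arcs to new copy vertices of degree one. These arcs are harmless, since they only strengthen (N3) and their labels can be taken arbitrarily small.

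Assign to each chain vertex the position in the list of the term whose end it received, to each original vertex the position of its last term, and to each added vertex of degree one the position of its neighbor. Order the orbits by position. Each position has a bounded number of orbits. The only arcs between different positions are chain arcs, and at most two of these pass a given gap for each active row or column.
\end{proof}

A \emph{grid drawing} places vertices at points of $\mathbb{Z}^2$ and draws arcs as paths of horizontal and vertical unit steps. The initial part of an arc at a vertex is called an \emph{arm}.

\begin{lemma}\label{lem:draw}
The pencil is represented by a network, with degrees as in Lemma~\ref{lem:net}, that has a grid drawing of height $O(N)$ without crossings. The shift is translation by $(-K',0)$, where $K'$ is an absolute constant times $W$. No arm points south. The columns whose first coordinate is a multiple of $K'$, called seams, meet the drawing only at interior points of horizontal segments.
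\end{lemma}
\begin{proof}
Let $K=c_1W$ for a large absolute constant $c_1$. Place the $a$-th vertex of layer $h$ at $(-hK-1,4a)$. Give its ends distinct ports in its column at heights $4a-1$, $4a$ or $4a+1$, the outer ports being reached by a vertical step. Draw each arc horizontally from both of its ports to a vertical track, and along that track. The track lies between the two layers of the arc, or in the space just east of its layer if it has only one. Track columns are congruent to $1,\dots,K-2$ modulo $K$, and orbits of arcs whose ranges of heights intersect get different residues. Each height lies in $O(W)$ ranges, so greedy coloring of intervals achieves this. Apart from common endpoints, arcs now meet only in transversal crossings between different orbits, and the seams are as required.

Scale by $6$ and remove the crossings, one orbit at a time. Choose local coordinates, reflecting the axes if necessary, in which the arc $e_1$ runs east and the arc $e_2$ runs north through a crossing at the origin. Delete their parts inside the square $[-2,2]^2$. On its boundary, place copy vertices $v_i$ and unmarked sum vertices $C_i$ in the cyclic order
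\begin{gather*}
v_1=(-2,0),\quad C_3=(-1,-2),\quad v_2=(0,-2),\\
C_1=(2,0),\quad v_3=(1,2),\quad C_2=(0,2).
\end{gather*}
The first part of $e_i$ now ends at $v_i$, and its second part starts at $C_i$. Along the boundary draw the six arcs
\[
v_1\to C_3\leftarrow v_2\leftarrow C_1\leftarrow v_3\to C_2\to v_1.
\]
Draw $C_3\to v_3$ inside the square, through $(-1,0)$ and $(1,0)$.

Let $f_i$ and $f_i'$ be the labels at the original tail and head of $e_i$, and let $y_i$ be the value of $v_i$. The new labels can be filled in if and only if there are positive $y_1,y_2,y_3$ with
\begin{gather*}
y_1<f_1,\qquad y_2<f_2,\qquad y_3<y_1+y_2,\\
y_2+f_1'<y_3,\qquad y_1+f_2'<y_3.
\end{gather*}
These imply $f_i'<y_i<f_i$ for $i=1,2$. Conversely, if $f_i'<f_i$, take $y_i$ strictly between them and take $y_3$ slightly below $y_1+y_2$. So representation is preserved.

It remains to turn the arms. After scaling by $6$, consider a vertex at the origin. Replace the segment from $(0,0)$ to $(2,0)$ of its east arm, if present, by the polygonal line $(0,0),(0,1),(2,1),(2,0)$, and treat the other arms by the rotations of this rule. These lines meet only at the origin, and each arm has turned by a right angle. Every vertex has an unused direction, so three rounds of scaling, with turning where needed, make south unused at every vertex. Then $K'=6^4K$.
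\end{proof}

For $p\in\mathbb{Z}^2$, call $\Delta(p)=\{p,\,p+(1,0),\,p+(0,1)\}$ a \emph{triangle}. Two points are \emph{adjacent} if they lie in a common triangle, that is, if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. This triangle is unique, and its third corner is called the \emph{apex} of the pair. A \emph{step} of a path is a pair of consecutive points.

\begin{table*}[t]
\centering
\caption{Local pieces in Lemma~\ref{lem:lattice}. Beyond the listed points, the paths continue horizontally or vertically.}
\label{tab:pieces}
\footnotesize
\begin{tabular}{l|l|l}
Piece & Points in order & Apexes of the successive steps\\ \hline
Bend, north and east & $(0,3),(0,2),(1,1),(2,0),(3,0)$ & $(1,2),(0,1),(1,0),(2,1)$\\
Bend, west and south & $(-3,0),(-2,0),(-1,-1),(0,-2),(0,-3)$ & $(-3,1),(-2,-1),(-1,-2),(1,-3)$\\
Bend, west and north & $(-1,0),(0,0),(0,1)$ & $(-1,1),(1,0)$\\
Bend, south and east & $(0,-1),(0,0),(1,0)$ & $(1,-1),(0,1)$\\
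East arm & $(0,0),(1,-1),(2,-2),(3,-2),(4,-2),(4,-1),(4,0),(5,0)$ & $(0,-1),(1,-2),(2,-1),(3,-1),(5,-2),(5,-1),(4,1)$\\
Detour & $(-1,0),(0,0),(1,-1),(2,-1),(3,-1),(3,0),(4,0)$ & $(-1,1),(0,-1),(1,0),(2,0),(4,-1),(3,1)$\\
Seam & $(-2,1),(-1,1),(0,0),(1,0)$ & $(-2,2),(-1,0),(0,1)$
\end{tabular}
\end{table*}

\begin{lemma}\label{lem:lattice}
Let $k=40K'$ and $\omega=(-k,1)$. The network of Lemma~\ref{lem:draw} can be laid out with a point for each copy vertex, a triangle for each sum vertex and a simple path of adjacent points for each arc, so that the shift is translation by $\omega$. With $S$ the union of the paths, the following hold.
\begin{itemize}
\item[(L1)] The paths at a copy vertex end at its point, and the paths at a sum vertex end at the three corners of its triangle. The paths are otherwise disjoint.
\item[(L2)] Two adjacent points of $S$ form a step or lie in the triangle of a sum vertex.
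\item[(L3)] The apexes of the steps are distinct and lie outside $S$.
\item[(L4)] A path has an even number of steps if its tail is a copy vertex, and an odd number if its tail is a sum vertex.
\end{itemize}
\end{lemma}
\begin{proof}
Scale the drawing by $40$ and make the following changes, each described in local coordinates and using Table~\ref{tab:pieces}.

Draw each bend as in the table. At a copy vertex at $(0,0)$, keep the west and north arms straight, and redraw the east arm as in the table. At a sum vertex at $(0,0)$, use the triangle $\Delta((0,0))$. Its west arm starts at $(0,0)$, its north arm starts at $(0,1)$, and its east arm is that of the table translated by $(1,0)$.

Since no arm points south, no arc is a vertical segment, and so every arc has a horizontal part. If a path has the wrong parity, insert the detour at the middle of one of its horizontal stretches of length $40$ between scaled grid points. This adds one step and gives (L4).

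Finally, apply the map $(p_1,p_2)\mapsto(p_1,p_2-\lfloor p_1/k\rfloor)$. It turns the shift into translation by $\omega$. It is a translation on each strip between seams, and it changes only the steps that cross into the next strip, as in the last row of the table.

Each change lies within distance $6$ of its local origin in the maximum norm, and before the final map the local origins are at least $20$ apart. It therefore suffices to check (L1)--(L3) on each piece together with its straight continuations. The apexes of a horizontal run lie one unit above it, and those of a vertical run lie one unit to its east. In particular, the west arm of a vertex has apexes $(-1,1),(-2,1),\dots$. The north arm has apexes $(1,0),(1,1),\dots$ at a copy vertex and $(1,1),(1,2),\dots$ at a sum vertex. The remaining apexes are listed in the table. In each piece they are distinct and off the paths, and the only adjacent points of the paths are those allowed by (L2).
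\end{proof}

It is now possible to read off the signs of the fork.

\emph{Proof of Theorem~\ref{th:univ}:}
Call a triangle \emph{essential} if at least two of its corners lie in $S$. By (L2) and (L3), it is either the triangle of a sum vertex or consists of a step and its apex.

On the path $p^0,\dots,p^\ell$ of an arc, listed from tail to head, put $\sigma(p^a)=(-1)^{\ell-a}$. By (L4), every copy vertex receives $+1$ from all of its paths. At a sum vertex, incoming ends receive $+1$ and outgoing ends receive $-1$. Give the triangle of a sum vertex the sign $\tau=+1$. Give the triangle of the step $\{p^a,p^{a+1}\}$ the sign $\tau=\sigma(p^a)$, and give its apex the sign $\sigma=-\tau$. By (L3), no point receives two signs. All signs are invariant under translation by $\omega$.

Consider the following conditions on $\beta:S\to\mathbb{R}$, for all $p\in S$ and all essential triangles $\Delta$ other than those marked by $R$:
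\begin{equation}\label{eq:red}
\begin{gathered}
\beta(p+\omega)=t\beta(p),\qquad \sigma(p)\beta(p)>0,\\
\tau(\Delta)\sum_{p\in\Delta\cap S}\beta(p)>0.
\end{gathered}
\end{equation}
For the triangle of a step, the last condition says that $|\beta(p^a)|>|\beta(p^{a+1})|$. For a sum vertex, it is (N3) for the labels $|\beta|$. A solution of \eqref{eq:red} thus gives a $t$-labeling with (N3) waived on $R$. Conversely, such a labeling extends to a solution by interpolation along each path. Hence \eqref{eq:red} is solvable if and only if \eqref{eq:lp} holds.

Give the point $p=(p_1,p_2)$ the index $j(p)=p_1+kp_2$. Two points have the same index exactly when they differ by a multiple of $\omega$, and the corners of $\Delta(p)$ have indices $j$, $j+1$ and $j+k$, where $j=j(p)$. Translate the layout vertically so that the smallest index of a corner of an essential triangle lies in $(k+1,2k+1]$. Let $L$ be the largest such index, so that $L=O(kN)$.

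For $1\leq j\leq L+k$, let $\sigma_j$ be the sign of the points of index $j$ if they have one, and $+1$ otherwise. For $1\leq j\leq L$ and $j(p)=j$, define $\tau_j$ as follows.
\begin{itemize}
\item If $\Delta(p)$ is essential, then $\tau_j$ is its sign.
\item If exactly one corner of $\Delta(p)$ is in $S$, then $\tau_j$ is the sign of that corner.
\item If no corner is in $S$, then $\tau_j=\sigma_j$.
\end{itemize}
This defines a fork of span $k$, and $\sigma_1=\sigma_2=\sigma_{k+1}=\tau_1=+1$. Let $j_i=j(p)$, where $\Delta(p)$ is a triangle marked by row $i$. Each step of the construction takes polynomial time.

Fix a realization, and relate $\alpha$ and $\beta$ by
\begin{equation}\label{eq:lift}
\beta(p)=\mu^{p_1}\nu^{p_2}\alpha_{j(p)}.
\end{equation}
Then $\beta(p+\omega)=(\nu/\mu^k)\beta(p)=t\beta(p)$, and for $j=j(p)$,
\[
\sum_{p'\in\Delta(p)}\beta(p')=\mu^{p_1}\nu^{p_2}(\alpha_j+\mu\alpha_{j+1}+\nu\alpha_{j+k}).
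\]

(Herdable $\Rightarrow$ \eqref{eq:lp}) Let $\alpha$ satisfy \eqref{eq:a} and \eqref{eq:b} at all nodes except the $b_{j_i}$ with $i\in R$. If an essential triangle $\Delta$ has a corner $p'$ outside $S$, then $\tau(\Delta)\beta(p')<0$ by the choice of the sign of an apex. Deleting this term preserves the inequality for $\Delta$. So the restriction of $\beta$ to $S$ solves \eqref{eq:red}.

(\eqref{eq:lp} $\Rightarrow$ Herdable) Let $\beta$ solve \eqref{eq:red}. For $j\in j(S)$, define $\alpha_j$ by \eqref{eq:lift}, which is consistent because $\beta(p+\omega)=t\beta(p)$. For the other $j\leq L+k$, put $\alpha_j=\sigma_j\delta^j$ with $\delta>0$, and put $\alpha_j=0$ for $j>L+k$. Then \eqref{eq:a} holds. For $j\notin\{j_i:i\in R\}$, if the triangle of $j$ meets $S$, then the expression in \eqref{eq:b} has a positive limit as $\delta\to0$. If it does not meet $S$, the expression equals $\delta^j(1+O(\delta))$. There are finitely many inequalities, so a small $\delta$ satisfies all of them, and Lemma~\ref{lem:walk} applies. \hfill$\blacksquare$

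\section{Lower Bounds for Graph Structure Based Herdability}\label{sec:lower}

This section applies Theorem~\ref{th:univ} to particular pencils. The first one reads a truth assignment from the single number $t$. A \emph{formula} is a conjunction of $J\geq1$ clauses, each having one to three literals on distinct variables. A literal is a pair $(i,\lambda)$ with $\lambda=\pm1$, and it is true under $\varepsilon\in\{\pm1\}^m$ if $\varepsilon_i=\lambda$. Satisfiability of such formulas is NP-complete \cite{karp}.

\begin{lemma}\label{lem:sat}
From a formula one can construct in polynomial time a pencil $P(t)$ with $O(mJ)$ terms and a list of width at most $13$, for which there are pairwise disjoint compact sets $Z_\varepsilon\subseteq[1,3]$, $\varepsilon\in\{\pm1\}^m$, with the following properties.
\begin{enumerate}
\item If $t>0$ and $P(t)\mathbf{y}\geq0$ has a non-zero solution $\mathbf{y}\geq0$, then $t\in Z_\varepsilon$ for a satisfying assignment $\varepsilon$.
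\item If $\varepsilon$ is a satisfying assignment, then $Z_\varepsilon$ contains a non-empty open interval on which $P(t)\mathbf{y}>0$ has a solution $\mathbf{y}>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
There is one shared unknown $h$. Each clause has its own block of unknowns $g,r_1,\dots,r_m,q_1,\dots,q_m$. With the abbreviations $r_0=th$, $q_0=tg$ and $d_i=3r_{i-1}-6h$, the rows of the block are
\begin{gather}
g\leq th,\label{eq:s1}\\
r_i\geq \pm d_i,\qquad q_i\leq9q_{i-1}-36r_{i-1}+36h,\label{eq:s2}\\
r_m\leq2h,\qquad 4q_m\geq15h,\label{eq:s3}\\
\sum_{(i,\lambda)\text{ in the clause}}(r_i+\lambda d_i)\geq h,\label{eq:s4}
\end{gather}
where \eqref{eq:s2} is imposed for $i=1,\dots,m$ and for both signs. All coefficients are affine in $t$ and bounded. List the terms block by block and row by row, in the order shown and with $i$ increasing. At any position, one row is active. The active columns are among $h,g,r_{i-1},r_i,q_{i-1},q_i$ for one $i$, and at most six others that occur in \eqref{eq:s4}. So the width is at most $13$.

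Consider a non-negative solution. If $h=0$, then $g=0$ and $r_m=0$. Then \eqref{eq:s2} gives $r_i=0$ for all $i$ by backward induction, and $q_i=0$ by forward induction. A non-zero solution can therefore be scaled so that $h=1$.

Let $h=1$ and assume \eqref{eq:s1}--\eqref{eq:s3}. Put $E_i=r_i^2-q_i$. Then $E_0=t(t-g)\geq0$. Since $d_i^2=9r_{i-1}^2-36r_{i-1}+36$,
\[
E_i\geq 9E_{i-1}+(r_i^2-d_i^2),\qquad r_i^2-d_i^2\geq0.
\]
So the $E_i$ are non-negative and non-decreasing, and $E_m\leq1/4$ by \eqref{eq:s3}. Also $r_m^2\geq q_m\geq15/4$, which gives $r_m\in[1,3]$. From $|3r_{i-1}-6|\leq r_i$ it follows by backward induction that $r_i\in[1,3]$ for all $i\geq0$. Together with $r_i^2-d_i^2\leq1/4$, this gives
\begin{equation}\label{eq:gap}
0\leq r_i-|d_i|\leq\tfrac14,\qquad |d_i|\geq\tfrac34 .
\end{equation}

Let $Z_\varepsilon$ be the set of $t>0$ for which \eqref{eq:s1}--\eqref{eq:s3} have a non-negative solution with $h=1$ and $\varepsilon_id_i\geq0$ for all $i$. We have $t=r_0\in[1,3]$, $g\leq3$ and $q_i\leq r_i^2\leq9$, so $Z_\varepsilon$ is the projection of a compact set. For fixed $t$, the non-negative solutions of \eqref{eq:s1}--\eqref{eq:s3} with $h=1$ form a convex set, on which each $d_i$ is affine and, by \eqref{eq:gap}, never zero. Hence $t$ determines the signs of the $d_i$. The sets $Z_\varepsilon$ are therefore disjoint, and all blocks of a solution have the same sign vector $\varepsilon$. By \eqref{eq:gap}, a false literal contributes at most $1/4$ to \eqref{eq:s4}, so each clause contains a true literal. This proves the first property.

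For the second, put $h=1$, $r_m=39/20$ and $r_{i-1}=2+\varepsilon_ir_i/3$, so that $r_i\in[1,3]$ and $d_i=\varepsilon_ir_i$. Take $t=g=r_0$ and $q_i=r_i^2$ in every block. Then \eqref{eq:s3} and \eqref{eq:s4} hold strictly, since a true literal contributes at least $2$ and a false one contributes $0$. Keeping $t$ fixed, redefine successively
\begin{gather*}
g=t-\delta,\qquad r_i=|d_i|+\delta,\\
q_i=9q_{i-1}-36r_{i-1}+36-\delta .
\end{gather*}
These values are continuous in $\delta$ and agree with the previous ones at $\delta=0$. For small $\delta>0$, all unknowns are positive, all rows hold strictly, and $\varepsilon_id_i>0$. The same vector works for all nearby $t$.
\end{proof}

The next lemma supplies the upper bounds that the constructions will match.

\begin{lemma}\label{lem:upper}
For every fixed number $c$ of extra edges, sign herdability of a graph is in coNP and structural sign herdability is in NP. In any system \eqref{eq:sys}, if the magnitude of one weight is varied with the others fixed, then the magnitudes at which complete herdability fails form $2^{O(n)}$ intervals at most.
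\end{lemma}
\begin{proof}
By Gordan's theorem, complete herdability fails if and only if $\mathcal{C}^T\mathbf{y}=0$, $\mathbf{1}^T\mathbf{y}=1$ has a non-negative solution. By scaling, it holds if and only if $\mathcal{C}(\mathbf{y}'-\mathbf{y}'')-\mathbf{y}'''=\mathbf{1}$ has one. Both are systems $F\mathbf{y}=\mathbf{f}$, $\mathbf{y}\geq0$ with $O(n)$ rows and columns. If such a system is solvable, it has a solution supported on independent columns, and this solution is given by Cramer's rule for a non-singular square submatrix of $F$. Whether a given submatrix yields a solution is determined by the signs of $O(n)$ minors of $[F\ \mathbf{f}]$. These are its determinant, the numerators in Cramer's rule, and one bordered minor for each remaining row.

When one weight varies, there are $2^{O(n)}$ minors in all, each a polynomial of degree $O(n^2)$ in that weight. The roots of those that are not identically zero cut the axis into $2^{O(n)}$ pieces on which herdability is constant. This proves the second statement.

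For the first, a positive diagonal change of state preserves herdability and makes the weights on a spanning out-branching equal to $\pm1$. The minors are then integer polynomials in the $c$ remaining magnitudes, with polynomial degree and bit size, and each can be computed in polynomial time by interpolation. Use the submatrix as the certificate. Checking that it yields a solution for some positive magnitudes means deciding an existential sentence over the reals in $c$ variables. For fixed $c$ this takes polynomial time \cite{renegar}.
\end{proof}

\begin{theorem}\label{th:hard}
There is an absolute constant $k$ for which the following hold on forks of span $k$.
\begin{enumerate}
\item Deciding sign herdability is coNP-complete. It remains coNP-hard if each instance is promised either to be sign herdable or to lose complete herdability on a non-empty open set of realizations.
\item Deciding structural sign herdability is NP-complete.
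\item There are arbitrarily large forks such that, when all other weights are $\pm1$, the magnitudes of the weight of $(a_k,b_1)$ at which complete herdability fails form $2^{\Omega(n)}$ separate intervals.
\end{enumerate}
\end{theorem}
\begin{proof}
Membership follows from Lemma~\ref{lem:upper}. Take $k=13c_0$, let $P(t)$ be the pencil of Lemma~\ref{lem:sat}, and use Theorem~\ref{th:univ} with $W=13$ and $R=\emptyset$.

For the first statement, take $M(t)=-P(t)^T$, which has a list of the same width. By Lemma~\ref{lem:alt}, a realization of the resulting fork fails to be completely herdable if and only if $P(t)\mathbf{y}\geq0$ has a non-zero solution $\mathbf{y}\geq0$. If the formula is unsatisfiable, this never happens. If it is satisfiable, this happens on an open interval of $t$. Since $t$ is a continuous function of the weights and takes every positive value, it then happens on a non-empty open set of realizations.

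For the second statement, take $M(t)=P(t)$. By Lemma~\ref{lem:sat}, some realization is completely herdable if and only if the formula is satisfiable.

For the third, apply the first construction to the formula on $m$ variables that has one clause with one literal. Then $n=O(m)$. The set of failing magnitudes lies in the union of the $2^{m-1}$ disjoint compact sets $Z_\varepsilon$ with $\varepsilon$ satisfying, and it contains an open interval in each of them. So it has at least $2^{m-1}$ connected components.
\end{proof}

The third statement is optimal up to the constant in the exponent by Lemma~\ref{lem:upper}, and may be compared with the two intervals of Corollary~\ref{cor:one}. The first statement limits the sufficient conditions of \cite{ruf18,ruf19} and every refinement of them. Unless $\mathrm{NP}=\mathrm{coNP}$, any sufficient condition for sign herdability that has a witness checkable in polynomial time must miss infinitely many sign herdable forks of span $k$.

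The formula of \cite[Corollary 2]{ruf18} for the largest herdable set has the same limit.

\begin{theorem}\label{th:max}
On acyclic, structurally balanced graphs with two extra edges, it is NP-hard to decide whether there is a sign herdable set of at least a given size. The corresponding problem for herdable sets in the realization with weights $\pm1$ is NP-complete.
\end{theorem}
\begin{proof}
Given a directed graph without loops or isolated vertices, and an integer $f$ at most its number of arcs, it is NP-complete to decide whether deleting at most $f$ arcs makes it acyclic \cite{karp}. Form the constant pencil with one row $\mathbf{z}_l-\mathbf{z}_{l'}$ for each arc $(l,l')$. Then \eqref{eq:lp} holds if and only if deleting the arcs in $R$ leaves an acyclic graph. Apply Theorem~\ref{th:univ} with any list and $W=2N$.

Every state node other than $b_1$ has one incoming edge. For each state node $v$ other than $b_1$ and the marked nodes $b_{j_i}$, add $f$ twins. A twin is a new leaf with the same parent and the same edge sign as $v$. The enlarged graph is acyclic and structurally balanced, and it still has two extra edges. In every realization, $x(\alpha)$ has the same sign at $v$ and at its twins.

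If deleting a set $R$ of at most $f$ arcs leaves an acyclic graph, then the set of all state nodes except the $b_{j_i}$ with $i\in R$ is sign herdable. Conversely, suppose that in some realization $x(\alpha)$ is positive at all but at most $f$ state nodes. Then it is positive somewhere in each group of $f+1$ nodes formed by a node and its twins, and hence on the whole group. It is also positive at $b_1$, by \eqref{eq:a}, \eqref{eq:b} and $\sigma_1=\sigma_2=\sigma_{k+1}=\tau_1=+1$. So only marked nodes are missed, and by Theorem~\ref{th:univ} deleting their arcs leaves an acyclic graph. This proves both hardness claims. With weights $\pm1$, herdability of a given set is checked by linear programming, so that problem is in NP.
\end{proof}

\section{Conclusion}\label{sec:conc}

This paper located the point at which the characterization of single-input out-branchings stops extending. With one extra edge, the herdable sets are described by an auxiliary graph or by a sign test at each depth, and the associated problems take linear time. With two extra edges, forks simulate arbitrary one-parameter systems of homogeneous strict linear inequalities. Herdability for all weights, herdability for some weights and the largest herdable set then become hard, even though the sign pattern of the controllability matrix is fixed. The span in Theorem~\ref{th:hard} is a large constant that has not been optimized, and the smallest span for which hardness holds is left open.

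\end{document}
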